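# A greedy method for robust linear regression beyond the restricted isometry bound for ℓ₁ decoding

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the exact recovery of $\mathbf x^*$ from $\mathbf b=\mathbf A\mathbf x^*+\mathbf e^*$, where $\mathbf A$ has full column rank and $\mathbf e^*$ is any vector with at most $s$ nonzero entries. Let $\mu_n$ be the largest fraction of $\|\mathbf{Ax}\|_2^2$ that $n$ rows can carry. The theorem of Sun, Cheng and Jiang on greedy recovery in $s$ iterations needs $\mu_{s+1}<1/(s+1)$. We modify the selection rule and prove the same conclusion when, with a fixed margin,

$$\mu_{ts}<\frac t2\quad(1\le t\le 5/3)\qquad\text{or}\qquad \mu_{ts}<1-\frac1{6t-4}\quad(t\ge 5/3).$$

For $t\le5/3$ no decoder admits a larger constant. For every $t>4/3$ the constant exceeds the sharp one for least absolute deviations; at $t=2$ it rises from $2\sqrt2-2$ to $7/8$. The method uses polynomially many real arithmetic operations, with a very large factor that depends only on the margin.

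*Keywords:* greedy method; robust linear regression; sparse noise; restricted isometry

## 1. Introduction

In linear regression with gross errors, one observes

$$\mathbf b=\mathbf A\mathbf x^*+\mathbf e^*, \tag{1}$$

where $\mathbf A\in\mathbb R^{M\times N}$ has full column rank and $\mathbf e^*$ has at most $s$ nonzero entries. The positions and sizes of these entries are arbitrary. Recovery becomes difficult when a few rows carry most of the information about some direction. This is measured by

$$\mu_n(\mathbf A):=\max_{\sharp(S)\le n}\ \max_{\mathbf x\ne\mathbf 0}\frac{\|(\mathbf{Ax})_S\|_2^2}{\|\mathbf{Ax}\|_2^2}. \tag{2}$$

Sun, Cheng and Jiang [1] study the method that repeatedly discards the observation with the largest residual and refits by least squares. Started from the least squares fit, this is the GARD algorithm of Papageorgiou et al. [2], whose analysis uses the principal angle $\arccos\sqrt{\mu_s}$. The main theorem of [1] asserts recovery in $s$ iterations if

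$$\frac{\sigma_{\min}^2(\mathbf A)}{\|\mathbf A\|_2}>\sqrt{s+1}\,\beta_{s+1}(\mathbf A^\top), \tag{3}$$

where $\beta_{s+1}(\mathbf A^\top)$ is the largest spectral norm of a submatrix with $s+1$ rows. Condition (3) implies $\mu_{s+1}<1/(s+1)$. Since $\mu_n\ge n/M$ for $n\le M$, it allows fewer than $\sqrt M$ errors for every matrix.

Better conditions follow from compressed sensing. The projection onto $\operatorname{range}(\mathbf A)^\perp$, suitably rescaled, has restricted isometry constant at most $\mu_n/(2-\mu_n)$, and GARD is Orthogonal Matching Pursuit for this projection. Mo's theorem [3] then gives $s$ iterations when $\mu_{s+1}<2/(1+\sqrt{s+1})$. Zhang [4] and Wang and Shim [5] obtain constants independent of $s$ by allowing more iterations. For example, $30s$ iterations suffice when $\mu_{31s}\le2/3$ [5].

To our knowledge, the best conditions of this form for any polynomial-time decoder are those for Least Absolute Deviations (LAD), which minimizes $\|\mathbf b-\mathbf{Ax}\|_1$. The sharp restricted isometry bounds of Cai and Zhang [6] and of Zhang and Li [7] translate into

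$$\mu_{ts}<\frac t2\quad(1\le t\le4/3),\qquad \mu_{ts}<1-(\sqrt t-\sqrt{t-1})^2\quad(t\ge4/3). \tag{4}$$

These constants cannot be improved for LAD (see Section 4).

We show that a polynomial-time greedy method can go past them. Put

$$\Theta(t):=\min\Big\{\frac t2,\ 1-\frac1{6t-4}\Big\},\qquad t\ge1.$$

The first term is the minimum exactly when $t\le5/3$. Our hypothesis is that, for some integer $n\ge s$ and some $\eta>0$,

$$\mu_n(\mathbf A)\le\Theta(n/s)-\eta. \tag{5}$$

Theorem 3.7 shows that under (5) our method discards only corrupted observations and returns $\mathbf x^*$ within $s$ iterations. It is given $s,n,\eta$ and uses $C(\eta)M^{O(1)}$ operations. The constant $\Theta(t)$ is larger than that of (4) for all $t>4/3$, and it is optimal among all decoders for $t\le5/3$. The factor $C(\eta)$ is far too large for practical use.

The method improves the residual before selecting its largest entry, using the leading eigenvectors of a weighted Gram matrix. If these eigenvectors and one gradient-like direction all missed the current error, then adding a suitable Gaussian vector to that error would produce a vector in $\operatorname{range}(\mathbf A)$ that violates (5). This perturbation argument is the main step of the proof.

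Several ingredients are borrowed. Eigenvectors of weighted second moments are a standard tool in robust estimation [8], and sums of leading eigenvalues are used in list-decodable estimation [9]. Searching a leading eigenspace follows the idea of subspace enumeration [10]. We also use Frank–Wolfe steps [11], the least trimmed squares criterion [12], and the quadratic behind Cantelli's inequality.

Section 2 describes the algorithm and Section 3 analyzes it. Section 4 treats sharpness and compares the constants. Section 5 concludes.

**Notations.** For a vector $\mathbf u$, let $\mathcal T_k(\mathbf u)$ be the sum of the squares of the entries left after removing the $k$ largest in modulus. It is zero if no entry is left. Thus $\mu_k(\mathbf A)\le\mu$ means that $\mathcal T_k(\mathbf u)\ge(1-\mu)\|\mathbf u\|_2^2$ on $\operatorname{range}(\mathbf A)$. For $\mathbf u\in\mathbb R^m$, $1\le k\le m$ and $\lambda\ge0$,

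$$\mathcal T_k(\mathbf u)\ge\sum_i\min\{u_i^2,\lambda\}-k\lambda, \tag{6}$$

with equality when $\lambda$ is the $k$-th largest of the $u_i^2$. We write $\mathbf P_V$ for the orthogonal projection onto $V$. The variable $g$ is standard normal, with density $\varphi$ and tail $Q(z)=\Pr(g>z)$. An operation is an exact real arithmetic operation, comparison or square root.

## 2. The greedy methodology

Given $s\ge1$, $n$ and $\eta\in(0,1)$, fix

$$t=\frac ns,\qquad\theta=\frac1{6t-5},\qquad\varepsilon=\frac1{\lceil40/\eta\rceil},\qquad K=\varepsilon^{-4}.$$

After $k$ observations have been discarded, we work in $\mathbb R^m$ with $m=M-k$. We write $V$ for the range of the remaining rows of $\mathbf A$, and put $s'=s-k$ and $n'=n-k$. The numbers $t,\theta,\varepsilon,K$ do not change.

Let $\psi(x)=2-x$ for $0\le x\le1$ and $\psi(x)=1/x$ for $x\ge1$. For $\lambda>0$ and $a\ge0$, define

$$\kappa_\lambda(a)=\theta+(1-\theta)\,\psi(6\theta a/\lambda).$$

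This function is continuously differentiable and convex in $a$. It is concave and nondecreasing in $\lambda$. Since $\min\{1,1/x\}\le\psi(x)\le\min\{2,1/x\}$ and $(1-\theta)/(6\theta)=t-1$, we have

$$\min\Big\{1,\frac{\lambda}{6\theta a}\Big\}\le\kappa_\lambda(a)\le2,\qquad a\,\kappa_\lambda(a)\le\theta a+(t-1)\lambda. \tag{7}$$

The minimum is read as $1$ when $a=0$. For a residual $\mathbf r\in\mathbb R^m$, put $a_0=\varepsilon/m$ and

$$\omega_i(a)=\frac{\kappa_\lambda(a)\,r_i^2}{a+a_0+r_i^2},\qquad f_i(a)=\frac{2\kappa_\lambda(a)(a+a_0)\,r_i}{a+a_0+r_i^2}. \tag{8}$$

When $\dim V\ge K$, let $\mathcal K$ be the set of symmetric $m\times m$ matrices $\boldsymbol\Sigma$ with

$$\operatorname{range}(\boldsymbol\Sigma)\subseteq V,\qquad \mathbf 0\preceq\boldsymbol\Sigma\preceq\mathbf{Id}/K,\qquad\operatorname{tr}\boldsymbol\Sigma=1.$$

This set is nonempty, compact and convex.

**Procedure Directions$(\mathbf r,\lambda)$.** Start from $\boldsymbol\Sigma=\mathbf P_U/K$, where $U$ is any $K$-dimensional subspace of $V$, and repeat the following steps.

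1. Put $\mathbf W=\operatorname{diag}(\omega_i(\Sigma_{ii}))$ and $\mathbf f=(f_i(\Sigma_{ii}))_i$.
2. Find orthonormal $\mathbf u_1,\dots,\mathbf u_K\in V$ for which $\sum_l\mathbf u_l^\top\mathbf W\mathbf u_l$ is within $\varepsilon$ of its maximum. Put $\mathbf P=\sum_l\mathbf u_l\mathbf u_l^\top$.
3. If $\operatorname{tr}\big(\mathbf W(\mathbf P/K-\boldsymbol\Sigma)\big)\le\varepsilon$, return $\mathbf u_1,\dots,\mathbf u_K$, together with $\mathbf P_V\mathbf f/\|\mathbf P_V\mathbf f\|_2$ if $\mathbf P_V\mathbf f\neq\mathbf 0$.
4. Otherwise replace $\boldsymbol\Sigma$ by $(1-\gamma)\boldsymbol\Sigma+\gamma\mathbf P/K$, where $\gamma=\varepsilon^2/(16m)$.

Let $\rho(\mathbf r)=\mathcal T_{s'}(\mathbf r)^{1/2}$. For $\rho(\mathbf r)>0$ we define a list $\mathcal L(\mathbf r)$ of unit vectors in $V$. If $\dim V<K$, it is an orthonormal basis of $V$. Otherwise it consists of the outputs of Directions$(\mathbf r/d,\lambda)$ for all

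$$d=\rho(\mathbf r)(1-\varepsilon)^{-l/2},\quad l=0,\dots,\lceil\varepsilon^{-1}\ln(1/\eta)\rceil,\qquad\lambda\in\Lambda:=\Big\{\frac{j\varepsilon}{n'}:j=1,\dots,\frac3\varepsilon\Big\}. \tag{9}$$

The length of this list is bounded in terms of $\eta$ alone.

**Procedure Refine$(\mathbf r)$.** The children of a vector $\mathbf y$ are $\mathbf y\pm\varepsilon^3\rho(\mathbf y)\mathbf u$ for $\mathbf u\in\mathcal L(\mathbf y)$. If $\rho(\mathbf y)=0$, its only child is $\mathbf y$. Build the tree with root $\mathbf r$ to depth

$$D=\lceil\eta^{-1}\varepsilon^{-6}\ln(4/\eta)\rceil,$$

and return a leaf with the smallest value of $\rho$.

**Algorithm 1** (greedy method with refined residuals). Set $S^0=\emptyset$. For $k=0,1,2,\dots$:

1. Compute the least squares fit $\mathbf x^k$ on the rows outside $S^k$, and its residual $\mathbf r$ on these rows.
2. If $\mathbf r=\mathbf 0$, return $\mathbf x^k$.
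3. Repeat $\mathbf r\leftarrow\text{Refine}(\mathbf r)$ a total of $\lceil\log_2(3\sqrt s)\rceil$ times.
4. Choose $j\in\arg\max_i|r_i|$ and set $S^{k+1}=S^k\cup\{j\}$.

Without Step 3, this is the method of [1, 2] with a least squares start. We first check that the inner loop ends.

**Lemma 2.1.** *If $n'\le m$ and $\lambda\in\Lambda$, then Directions keeps $\boldsymbol\Sigma$ in $\mathcal K$ and stops after at most $64m/\varepsilon^3$ updates.*

*Proof.* The first claim follows from the convexity of $\mathcal K$. For the second, let

$$\Psi(\boldsymbol\Sigma)=\sum_i\int_0^{\Sigma_{ii}}\omega_i(a)\,da.$$

Since $0\le\omega_i\le2$, we have $0\le\Psi\le2$ on $\mathcal K$. Also $|\omega_i'|\le6/\lambda+2/a_0\le8m/\varepsilon$. The diagonals of $\mathbf P/K$ and $\boldsymbol\Sigma$ are probability vectors, so their squared distance is at most $2$. By Taylor's formula, each update increases $\Psi$ by at least

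$$\gamma\varepsilon-\frac{8m}{\varepsilon}\gamma^2=\frac{\varepsilon^3}{32m}.\qquad\square$$

## 3. Performance analysis

We begin with the property that is maintained from one iteration to the next.

**Definition 3.1.** Let $\alpha=\theta/(1+\theta)+\eta=1/(6t-4)+\eta$. A triple $(V,s',n')$ with $\{\mathbf 0\}\ne V\subseteq\mathbb R^m$ is *admissible* if $s'\ge1$, $ts'\le n'\le m$, and

$$\mathcal T_{n'}(\mathbf u)\ge\alpha\|\mathbf u\|_2^2,\qquad\mathcal T_{2s'}(\mathbf u)\ge\eta\|\mathbf u\|_2^2\qquad\text{for all }\mathbf u\in V.$$

In particular, admissibility forces $\alpha\le1$.

**Remark 3.2.** Suppose that the triple is admissible and that

$$\mathbf r=\mathbf e+\mathbf v,\qquad\mathbf v\in V,\qquad E:=\operatorname{supp}(\mathbf e),\qquad\sharp(E)\le s'. \tag{10}$$

Then

$$\sqrt\eta\,\|\mathbf v\|_2\le\rho(\mathbf r)\le\|\mathbf v\|_2. \tag{11}$$

The upper bound follows by removing the entries in $E$. For the lower bound, remove any $s'$ entries and then those in $E$. What is left of $\mathbf r$ agrees with $\mathbf v$, and at most $2s'$ entries have been removed.

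The number $6$ in $\Theta$ comes from the next two lemmas.

**Lemma 3.3.** *For every real $z$, we have $\varphi(z)\ge\sqrt6\,Q(z)\big(1-\sqrt{Q(z)}\big)$.*

*Proof.* As a function of $p=Q(z)$, the quantity $\varphi(z)$ has derivative $z$, which decreases with $p$. It is therefore concave on $[0,1]$, with value $0$ at both ends. For $u\ge0$, convexity gives $p^{3/2}\ge\frac32up-\frac12u^3$. Hence

$$\sqrt6\,p(1-\sqrt p)\le\ell_u(p):=2.45\Big[\Big(1-\frac{3u}2\Big)p+\frac{u^3}2\Big].$$

Since $\ell_u$ is affine, the inequality $\ell_u(Q(z))\le\varphi(z)$ holds on an interval once it holds at both ends. The intervals below cover the real line. Values of $\ell_u$ are rounded up and values of $\varphi$ are rounded down.

| Interval for $z$ | $u$ | $\ell_u(Q(z))$ at the ends | $\varphi(z)$ at the ends |
|---|---|---|---|
| $(-\infty,-0.7]$ | 1 | 0, 0.2965 | 0, 0.3122 |
| $[-0.7,-0.4]$ | 0.9 | 0.2431, 0.3311 | 0.3122, 0.3682 |
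| $[-0.4,0.4]$ | 2/3 | 0.3630, 0.3630 | 0.3682, 0.3682 |
| $[0.4,0.8]$ | 0.53 | 0.3555, 0.2888 | 0.3682, 0.2896 |
| $[0.8,1.3]$ | 0.39 | 0.2881, 0.1711 | 0.2896, 0.1713 |
| $[1.3,2.1]$ | 0.23 | 0.1703, 0.0436 | 0.1713, 0.0439 |
| $[2.1,\infty)$ | 0 | 0.0438, 0 | 0.0439, 0 |

This proves the lemma. $\square$

**Lemma 3.4.** *For $y\in\mathbb R$, $h\ge0$ and $\lambda>0$,*

$$\mathbb E\min\{(y+hg)^2,\lambda\}\le h^2+y^2\min\Big\{1,\frac\lambda{6h^2}\Big\}.$$

*Proof.* The bound $h^2+y^2$ is immediate, and it settles the cases $h=0$ and $y=0$. By symmetry, assume $y,h>0$. Put $c=y/h$ and $p=c^2/6$. It remains to prove the bound $h^2+\lambda p$, which is clear if $p\ge1$.

If $p<1$, choose $z$ with $Q(z)=p$. Jensen's inequality and Lemma 3.3 give

$$\mathbb E\big[(c+g)^2\mathbf 1_{g>z}\big]\ge p\Big(c+\frac{\varphi(z)}p\Big)^2\ge p\big(\sqrt{6p}+\sqrt6(1-\sqrt p)\big)^2=c^2.$$

Since $\mathbb E(c+g)^2=c^2+1$, it follows that $\mathbb E[(y+hg)^2\mathbf 1_{g\le z}]\le h^2$. The event $g>z$ contributes at most $\lambda p$ to the truncated expectation. $\square$

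The next lemma shows that the list always contains a direction correlated with the error.

**Lemma 3.5.** *Let $(V,s',n')$ be admissible, and let (10) hold with $\mathbf v\ne\mathbf 0$. Then some $\mathbf u\in\mathcal L(\mathbf r)$ satisfies $|\langle\mathbf u,\mathbf v\rangle|\ge\varepsilon^3\|\mathbf v\|_2$.*

*Proof.* If $\dim V<K$, some basis vector has $|\langle\mathbf u,\mathbf v\rangle|\ge K^{-1/2}\|\mathbf v\|_2=\varepsilon^2\|\mathbf v\|_2$. Assume now that $\dim V\ge K$.

By (11), one of the values $d$ in (9) satisfies $(1-\varepsilon)d^2\le\|\mathbf v\|_2^2\le d^2$. Dividing $\mathbf r,\mathbf e,\mathbf v$ by this $d$, we may assume that

$$1-\varepsilon\le\|\mathbf v\|_2^2\le1.$$

For $\lambda>0$ and $\boldsymbol\Sigma\in\mathcal K$, define

$$G(\lambda,\boldsymbol\Sigma)=\sum_{i\notin E}\big(\theta\Sigma_{ii}+\kappa_\lambda(\Sigma_{ii})v_i^2\big)-(t-1)\lambda\,\sharp(E).$$

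*Step 1. For every $\boldsymbol\Sigma\in\mathcal K$ there is $\lambda\in\Lambda$ with $G(\lambda,\boldsymbol\Sigma)\ge\theta+\eta-4\varepsilon$.*

Let $\mathbf w$ be Gaussian with mean $\mathbf v$ and covariance $\theta\boldsymbol\Sigma$. Then $\mathbf w\in V$ and $\mathbb E\|\mathbf w\|_2^2=\|\mathbf v\|_2^2+\theta\le2$. Put

$$X_\lambda=\sum_i\min\{w_i^2,\lambda\},\qquad X_\infty=\|\mathbf w\|_2^2.$$

The Gaussian Poincaré inequality [13] states that $\operatorname{Var}F(\mathbf w)\le\|\operatorname{Cov}(\mathbf w)\|_2\,\mathbb E\|\nabla F(\mathbf w)\|_2^2$ for locally Lipschitz $F$. Each $X_\lambda$ has gradient of norm at most $2\|\mathbf w\|_2$, so $\operatorname{Var}X_\lambda\le8/K$.

By Chebyshev's inequality, the probability that $|X_\lambda-\mathbb EX_\lambda|>\varepsilon$ for some $\lambda\in\Lambda\cup\{\infty\}$ is at most

$$\frac4\varepsilon\cdot\frac8{K\varepsilon^2}=32\varepsilon<1.$$

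Fix a realization for which all these deviations are at most $\varepsilon$. It satisfies $1+\theta-2\varepsilon\le\|\mathbf w\|_2^2\le3$.

The $n'$-th largest of the $w_i^2$ is thus at most $3/n'$. Round it up to a point $\lambda\in\Lambda$, which increases it by at most $\varepsilon/n'$. The equality case of (6) and admissibility give

$$\mathbb EX_\lambda-n'\lambda\ge\mathcal T_{n'}(\mathbf w)-2\varepsilon\ge\alpha(1+\theta)-4\varepsilon\ge\theta+\eta-4\varepsilon.$$

On the other hand, each $i\in E$ contributes at most $\lambda$ to $\mathbb EX_\lambda$. By Lemma 3.4 and (7), each $i\notin E$ contributes at most $\theta\Sigma_{ii}+\kappa_\lambda(\Sigma_{ii})v_i^2$. As $n'\ge t\,\sharp(E)$, we obtain $\mathbb EX_\lambda-n'\lambda\le G(\lambda,\boldsymbol\Sigma)$.

*Step 2. One value of $\lambda$ works for all $\boldsymbol\Sigma$.*

On the compact convex set $[\varepsilon/n',3/n']\times\mathcal K$, the function $G$ is continuous, concave in $\lambda$ and convex in $\boldsymbol\Sigma$. The minimax theorem [14] and Step 1 give

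$$\max_\lambda\min_{\boldsymbol\Sigma}G=\min_{\boldsymbol\Sigma}\max_\lambda G\ge\theta+\eta-4\varepsilon.$$

Round a maximizing $\lambda$ up to $\Lambda$. Since $\kappa_\lambda$ is nondecreasing in $\lambda$ and $(t-1)\sharp(E)\le n'$, this lowers $G$ by at most $\varepsilon$. So there is $\lambda\in\Lambda$ such that

$$G(\lambda,\boldsymbol\Sigma)\ge\theta+\eta-5\varepsilon\qquad\text{for all }\boldsymbol\Sigma\in\mathcal K. \tag{12}$$

*Step 3. Removing the unknown set $E$.*

Take this $\lambda$, and let $\boldsymbol\Sigma,\mathbf W,\mathbf f,\mathbf P$ be the final values in Directions$(\mathbf r,\lambda)$. Write $\bar a_i=\Sigma_{ii}+a_0$ and $\kappa_i=\kappa_\lambda(\Sigma_{ii})$. By (8),

$$q_i:=f_iv_i+W_{ii}(v_i^2-\bar a_i)=\kappa_i\Big[\frac{(\bar a_i+r_iv_i)^2}{\bar a_i+r_i^2}-\bar a_i\Big].$$

If $i\notin E$, then $r_i=v_i$ and $q_i=\kappa_iv_i^2$. If $i\in E$, then (7) gives

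$$q_i\ge-\kappa_i\bar a_i\ge-\theta\Sigma_{ii}-(t-1)\lambda-2a_0.$$

Summing, and using $\operatorname{tr}\boldsymbol\Sigma=1$, $ma_0=\varepsilon$ and (12), we get

$$\langle\mathbf f,\mathbf v\rangle+\mathbf v^\top\mathbf W\mathbf v-\operatorname{tr}(\mathbf W\boldsymbol\Sigma)\ge\sum_iq_i\ge G(\lambda,\boldsymbol\Sigma)-\theta-2\varepsilon\ge\eta-7\varepsilon. \tag{13}$$

*Step 4. Using the stopping rule.*

Let $\mathbf y\in V$ be a unit vector with $\mathbf{Py}=\mathbf 0$. Replacing by $\mathbf y$ the vector $\mathbf u_l$ with the smallest $\mathbf u_l^\top\mathbf W\mathbf u_l$ gives another orthonormal family in $V$. Steps 2 and 3 of Directions therefore imply

$$\mathbf y^\top\mathbf W\mathbf y\le\operatorname{tr}(\mathbf{WP})/K+\varepsilon\le\operatorname{tr}(\mathbf W\boldsymbol\Sigma)+2\varepsilon.$$

Put $\mathbf v_\perp=\mathbf v-\mathbf{Pv}$. Since $\|\mathbf v_\perp\|_2\le\|\mathbf v\|_2\le1$ and $\mathbf 0\preceq\mathbf W\preceq2\,\mathbf{Id}$,

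$$\mathbf v^\top\mathbf W\mathbf v=\mathbf v_\perp^\top\mathbf W\mathbf v_\perp+(\mathbf{Pv})^\top\mathbf W(\mathbf v+\mathbf v_\perp)\le\operatorname{tr}(\mathbf W\boldsymbol\Sigma)+2\varepsilon+4\|\mathbf{Pv}\|_2.$$

Together with (13) and $\eta\ge40\varepsilon$, this gives

$$\langle\mathbf P_V\mathbf f,\mathbf v\rangle+4\|\mathbf{Pv}\|_2\ge31\varepsilon. \tag{14}$$

By (8), $|f_i|\le2\sqrt{\bar a_i}$, so $\|\mathbf f\|_2\le2\sqrt{1+\varepsilon}\le3$. If every returned vector had $|\langle\mathbf u,\mathbf v\rangle|<\varepsilon^3$, the left side of (14) would be at most $3\varepsilon^3+4\sqrt K\varepsilon^3\le7\varepsilon$. This is a contradiction. $\square$

**Lemma 3.6.** *Let $(V,s',n')$ be admissible and let (10) hold. Then $\mathrm{Refine}(\mathbf r)=\mathbf e+\mathbf v'$, where $\mathbf v'\in V$ and $\|\mathbf v'\|_2\le\|\mathbf v\|_2/2$.*

*Proof.* Every node of the tree has the form $\mathbf e+\mathbf z$ with $\mathbf z\in V$. If $\mathbf z=\mathbf 0$, the node is its own child. Otherwise put $\xi=\varepsilon^3\rho(\mathbf e+\mathbf z)$. By Lemma 3.5 and (11), some listed $\mathbf u$ has $|\langle\mathbf u,\mathbf z\rangle|\ge\xi$. For one choice of sign,

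$$\|\mathbf z\pm\xi\mathbf u\|_2^2\le\|\mathbf z\|_2^2-\xi^2\le(1-\eta\varepsilon^6)\|\mathbf z\|_2^2.$$

By the choice of $D$, some leaf $\mathbf e+\mathbf z$ has $\|\mathbf z\|_2^2\le\eta\|\mathbf v\|_2^2/4$. Applying (11) to this leaf and to the returned one gives

$$\eta\|\mathbf v'\|_2^2\le\rho(\mathbf e+\mathbf v')^2\le\rho(\mathbf e+\mathbf z)^2\le\eta\|\mathbf v\|_2^2/4.\qquad\square$$

**Theorem 3.7.** *Let $\mathbf A\in\mathbb R^{M\times N}$ have full column rank. Suppose that $n\ge s\ge1$, $\eta>0$ and*

$$\mu_n(\mathbf A)\le\min\Big\{\frac t2,\ 1-\frac1{6t-4}\Big\}-\eta,\qquad t=\frac ns.$$

*Then, for every $\mathbf x^*$ and every $\mathbf e^*$ with at most $s$ nonzero entries, Algorithm 1 selects exactly the indices in $\operatorname{supp}(\mathbf e^*)$, one per iteration, and returns $\mathbf x^*$. It uses at most $C(\eta)M^{c}$ operations, where $c$ is an absolute constant and $C(\eta)$ depends only on $\eta$.*

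*Proof.* The hypothesis gives $1-\mu_n\ge\alpha$, and in particular $n<M$. It also gives $\mu_{2s}\le1-\eta$. For $t\ge2$ this follows from monotonicity. For $t<2$, the average of the $2s$ largest squared entries of a vector (padded with zeros if necessary) is at most the average of the $n$ largest. Hence $\mu_{2s}\le(2/t)\mu_n\le1-\eta$.

Suppose that $S^k\subseteq\operatorname{supp}(\mathbf e^*)$, and let $I$ be the complement of $S^k$. For every $\mathbf x$ and $j\ge0$,

$$\mathcal T_j\big((\mathbf{Ax})_I\big)\ge\mathcal T_{j+k}(\mathbf{Ax}),\qquad\|(\mathbf{Ax})_I\|_2\le\|\mathbf{Ax}\|_2.$$

Taking $j=0$ shows that the remaining rows have full column rank. If $k<s$, these inequalities and $n-k\ge t(s-k)$ show that $(V,s-k,n-k)$ is admissible.

Put $\mathbf e=\mathbf e^*_I$. If $\mathbf e=\mathbf 0$, the least squares fit is $\mathbf x^*$ and the algorithm stops.

Otherwise $k<s$, and the least squares residual is $\mathbf e+\mathbf v$ with $\mathbf v=-\mathbf P_V\mathbf e$. It is nonzero, because $V$ contains no nonzero $(s-k)$-sparse vector. Moreover,

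$$\|\mathbf v\|_2\le\|\mathbf e\|_2\le\sqrt s\,\|\mathbf e\|_\infty.$$

By Lemma 3.6, after Step 3 of Algorithm 1 we have $\|\mathbf r-\mathbf e\|_2\le\|\mathbf e\|_\infty/3$. Every uncorrupted index then has $|r_i|\le\|\mathbf e\|_\infty/3$, while some corrupted index has $|r_i|\ge2\|\mathbf e\|_\infty/3$. The selected index is therefore corrupted, and recovery follows by induction.

It remains to count operations. There are $O(s\log(2s))$ calls of Refine. Each makes a number of calls of Directions bounded in terms of $\eta$, and Lemma 2.1 bounds the length of each call.

For Step 2 of Directions, write the quadratic form of $\mathbf W$ in an orthonormal basis of $V$. Each classical Jacobi rotation multiplies the squared off-diagonal Frobenius norm by at most $1-2/(N(N-1))$ [15]. After $O(N^2\log(NK/\varepsilon))$ rotations this norm is at most $\varepsilon/K$. The $K$ basis vectors with the largest diagonal entries then meet the requirement. All other steps are elementary linear algebra. $\square$

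The operation count does not depend on the sizes of the entries of $\mathbf x^*$ or $\mathbf e^*$. Every matrix satisfying (3) is covered with a fixed margin, since (3) gives

$$\mu_{2s}\le\frac{2s}{s+1}\,\mu_{s+1}<\frac{2s}{(s+1)^2}\le\frac12=\Theta(2)-\frac38.$$

Unlike (3), condition (5) can hold with $s$ proportional to $M$.

**Theorem 3.8.** *There are absolute constants $C,c>0$ with the following property. Let $\mathbf A$ have independent standard Gaussian entries and let $M\ge CN$. With probability at least $1-2e^{-cM}$, condition (5) holds for $s=\lfloor M/5\rfloor$, $n=\lceil5s/3\rceil$ and $\eta=0.01$.*

*Proof.* Put $Y(\mathbf x)^2=\sum_i\min\{(\mathbf{Ax})_i^2,1\}$. For a unit vector $\mathbf x$, the summands are independent, lie in $[0,1]$, and have mean $1-2\varphi(1)>0.516$. Take a $10^{-3}$-net of the unit sphere with at most $2001^N$ points. For large $C$, Hoeffding's inequality and a union bound give $Y^2\ge0.515M$ on the net, with probability at least $1-e^{-cM}$.

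The bound $\Pr(\|\mathbf A\|_2>\sqrt M+\sqrt N+\tau)\le e^{-\tau^2/2}$ [16] gives $\|\mathbf A\|_2\le1.005\sqrt M$ with probability at least $1-e^{-cM}$. Since $Y$ is $\|\mathbf A\|_2$-Lipschitz, on both events $Y^2\ge0.513M$ on the whole sphere. By (6), for large $C$,

$$\mathcal T_n(\mathbf{Ax})\ge0.513M-M/3-1\ge0.179M\ge0.177\|\mathbf{Ax}\|_2^2.$$

Thus $\mu_n\le0.823<5/6-0.01\le\Theta(n/s)-0.01$. $\square$

Theorem 3.8 only illustrates the condition. For Gaussian matrices, a direct analysis of LAD allows any error fraction below about $0.239$ when $M/N$ is large [17, 18]. The gain in Theorem 3.7 concerns arbitrary matrices with a given value of $\mu_n$.

## 4. Sharpness and numerical comparison

### 4.1. A limit for all decoders

Let $s\le n\le2s$, and let $\mathbf A$ be a column of $2s$ ones. Then $\mu_n=n/(2s)=t/2$. A vector $\mathbf b$ with $s$ ones and $s$ zeros arises in (1) both from $x^*=0$ and from $x^*=1$. Hence no decoder succeeds for all matrices with $\mu_n\le t/2$. The constant in Theorem 3.7 is therefore optimal for $1\le t\le5/3$.

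### 4.2. Comparison with LAD

We recall why (4) is sharp for LAD, using an example of the type given in [6]. Let $t=n/s>4/3$, let $L\ge\max\{s,n-s\}$, and put $\xi=s/L$. Let $\mathbf A$ be the column with $s$ entries equal to $1$ followed by $L$ entries equal to $\xi$. Then

$$1-\mu_n=\frac{\xi\big(1-(t-1)\xi\big)}{1+\xi}. \tag{15}$$

Take $x^*=0$, and let $\mathbf e^*$ be the indicator of the first $s$ rows. The LAD objective equals $s$ at both $x=0$ and $x=1$, so $x^*$ is not its unique minimizer. As $s\to\infty$ with $t$ fixed, we can let $\xi\to\sqrt{t/(t-1)}-1$. Then (15) tends to $(\sqrt t-\sqrt{t-1})^2$.

For $t>4/3$,

$$(\sqrt t-\sqrt{t-1})^2>\frac1{4t-2}>\frac1{6t-4}\qquad\text{and}\qquad(\sqrt t-\sqrt{t-1})^2>1-\frac t2.$$

The last inequality reduces to $(3t-4)^2>0$. So $\Theta(t)$ is strictly larger than the LAD constant throughout this range. Table 1 evaluates the formulas; we report no experiments.

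**Table 1.** Thresholds for $\mu_{ts}$.

| $t$ | LAD (sharp) | Theorem 3.7 | Upper limit for any decoder |
|---|---|---|---|
| 4/3 | 0.667 | 0.667 | 0.667 |
| 3/2 | 0.732 | **0.750** | 0.750 |
| 5/3 | 0.775 | **0.833** | 0.833 |
| 2 | 0.828 | **0.875** | 1 |
| 3 | 0.899 | **0.929** | 1 |
| 5 | 0.944 | **0.962** | 1 |

Equivalently, fix $n$ and suppose that $1-\mu_n$ is a small constant. Then (4) guarantees the correction of about $4(1-\mu_n)n$ errors, and Theorem 3.7 guarantees about $6(1-\mu_n)n$.

## 5. Conclusion

A greedy method with refined residuals recovers $\mathbf x^*$ from any $s$ gross errors in at most $s$ iterations under condition (5). For a fixed margin it uses polynomially many real operations. Its threshold exceeds the sharp LAD threshold at every order above $4s/3$, and it is optimal among all decoders at orders from $s$ to $5s/3$. We do not know the best polynomial-time threshold at larger orders, or whether the dependence on the margin can be made polynomial.
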